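# COLLAPSE AND RATES OF CONVERGENCE OF GLOBAL MINIMIZERS IN PENALIZED LIKELIHOOD COVARIANCE ESTIMATION

Claude

*Autonomous unpublished manuscript*

This paper determines the order of penalization needed for global minimizers of the penalized Gaussian likelihood to estimate a $p\times p$ covariance matrix with $s$ nonzero off-diagonal entries. When $p$ exceeds the sample size $n$, the criterion is unbounded below, and the usual remedy adds a ridge $\varepsilon I$ to the sample covariance matrix. We consider Gaussian data, eigenvalues bounded away from zero and infinity, and the $L_1$, SCAD or hard-thresholding penalty, with $p$ and $1/\varepsilon$ at most polynomial in $n$. If the tuning parameter $\lambda$ exceeds a large multiple of $\log^2(1/\varepsilon)(\log n/n)^{1/2}$, every global minimizer, with the ridge subtracted, has error $O\{(p+s)\lambda^2\}$. Error is measured by the squared Frobenius norm with singular values truncated at one, and for the $L_1$-penalty we assume bounded absolute row sums. If $\lambda$ is below a small multiple of the same quantity, $\varepsilon$ is small and $p^2/(p+s)\ge n^{1+\gamma}$ for some $\gamma>0$, every global minimizer collapses: a fixed proportion of its eigenvalues are near zero. In these dimensions, the customary choice $\lambda\asymp(\log p/n)^{1/2}$ is inconsistent for every vanishing ridge, even at the identity matrix. For the $L_1$-penalty with $\varepsilon\le n^{-1/2}$ and $s\le p$, the best worst-case rate over all tuning parameters is exactly $p(\log p)^5/n$.

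## 1. Introduction

Zeros in a Gaussian covariance matrix express marginal independence, and penalized likelihood is a natural way to find them while keeping the estimate positive definite. Let $y_1,\dots,y_n$ be independent $N(0,\Sigma_0)$ vectors in $\mathbb R^p$, and let $S=n^{-1}\sum_l y_ly_l^T$. We study the minimization over positive definite $\Sigma=(\sigma_{ij})$ of

$$
q(\Sigma)=\ell(\Sigma)+\sum_{i\ne j}P_\lambda(|\sigma_{ij}|),\qquad 
\ell(\Sigma)=\operatorname{tr}(S_\varepsilon\Sigma^{-1})+\log|\Sigma|, \tag{1.1}
$$

where $P_\lambda$ is a penalty function, $S_\varepsilon=S+\varepsilon I$ and $0\le\varepsilon\le1$.

Lam and Fan (2009) analyzed (1.1) with $\varepsilon=0$. Let $s$ be the number of nonzero off-diagonal entries of $\Sigma_0$. Their Theorem 5 provides a local minimizer with squared Frobenius error $O_P\{(p+s)\log p/n\}$. Their Theorem 6 gives conditions for sparsistency, which means that there are no false nonzero entries with probability tending to one. Both results assume $(p+s)(\log p)^k=O(n)$ for some $k>1$. For the companion precision matrix criterion, they anticipate extensions to $p\gg n$ and to global minimizers. We ask how far these two extensions can go for the covariance criterion.

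The question is delicate because $\ell$ is not convex. Zwiernik, Uhler and Richards (2017) showed that, in linear covariance models, the unpenalized problem behaves like a convex one when $n$ is a sufficiently large multiple of $p$. Drton et al. (2019) found the sample size at which the likelihood of a given covariance graph becomes bounded. For $p>n$ and $\varepsilon=0$, the infimum of (1.1) is $-\infty$. Bien and Tibshirani (2011) therefore proposed the ridge, and they and Wang (2014) developed descent algorithms for the $L_1$ version, known as the covariance graphical lasso. Estimators not based on the likelihood attain the rate $(p+s)\log p/n$ for $p\gg n$ [Bickel and Levina (2008), Xue, Ma and Zou (2012)]. We know of no earlier result on the statistical behavior of global minimizers of (1.1) in that range.

We show that the ridge and the penalty must be chosen together. Under the conditions of Section 2.1, and for small ridges with $1/\varepsilon$ at most polynomial in $n$, the critical order of the tuning parameter is

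$$
\lambda\asymp\log^2(1/\varepsilon)\,(\log p/n)^{1/2}. \tag{1.2}
$$

Above it, every global minimizer satisfies a sparse error bound in truncated Frobenius loss (Theorem 1). Below it, every global minimizer has a fixed proportion of eigenvalues near zero (Theorem 2). A fixed ridge, subtracted afterwards, thus extends the rate of Lam and Fan to $p\gg n$ in this loss. A vanishing ridge with the customary tuning is inconsistent (Theorem 3). For the $L_1$-penalty with a ridge below the sampling noise, the best tuning replaces their factor $\log p$ by $(\log p)^5$ (Theorem 4).

The square in (1.2) comes from a balance of three terms. Consider a matrix of size $b$ on the span of the data and of size $\varepsilon$ elsewhere. Per variable, it gains $\log(1/\varepsilon)$ in the determinant and pays $1/b$ in the trace. We approximate such a matrix using only unusually large sample correlations, at a penalty of order $b\lambda(n/\log p)^{1/2}$ per variable. Optimizing over $b$ leads to (1.2). The converse requires showing that no other matrix exploits the determinant substantially more cheaply.

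Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $|A|_1=\sum_{i\ne j}|a_{ij}|$, and

$$
r=(\log n/n)^{1/2}.
$$

For symmetric $\Delta$ with eigenvalues $\nu_k(\Delta)$, the truncated Frobenius loss is

$$
d(\Delta)=\sum_k\min\{\nu_k(\Delta)^2,1\}.
$$

It never exceeds $\|\Delta\|_F^2$, and equals it when $\|\Delta\|\le1$. The quantities $p$, $s$, $\Sigma_0$ and $\varepsilon$ are nonrandom and may depend on $n$. Positive constants $c,C$ depend only on the constants in the assumptions and may change from line to line.

## 2. Estimation by global minimizers

### 2.1. Technical conditions

We use the following conditions.

(A) $\tau_1I\preceq\Sigma_0\preceq\tau_2I$ and $2\le p\le n^a$, for positive constants $\tau_1,\tau_2,a$.

(B) Either $P_\lambda(t)=\lambda t$, or $P_\lambda$ is continuous and, for positive constants $k_1,k_2$,
$$
k_1\lambda\min(t,\lambda)\le P_\lambda(t)\le k_2\lambda\min(t,\lambda),\qquad t\ge0.
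$$

(C) If $P_\lambda(t)=\lambda t$, then $\max_i\sum_j|\sigma^0_{ij}|\le\tau_3$ for a constant $\tau_3$.

(D) $p^2/(p+s)\ge n^{1+\gamma}$ for a constant $\gamma>0$.

The second alternative in (B) includes the SCAD penalty of Fan and Li (2001) and the hard-thresholding penalty. Condition (C) is used only for upper bounds. It follows from (A) when each row has a bounded number of nonzero entries. Condition (D) is used only for lower bounds. For $s=O(p)$, it says that $p/n$ grows at least like a power of $n$. Together, (A) and (D) give $\log p\asymp\log n$. No minimum signal strength is assumed.

When $S_\varepsilon\succ0$, the continuous function $q$ tends to infinity as an eigenvalue of $\Sigma$ tends to zero or infinity. Global minimizers therefore exist, and $\hat\Sigma$ denotes any one of them.

### 2.2. Properties of global minimizers

**THEOREM 1 (Rate of convergence).** *Assume (A)–(C). Let $\rho\in[n^{-a},e^{-1}]$ be nonrandom with $\Pr(S_\varepsilon\succeq\rho I)\to1$, and put $L=\log(1/\rho)$. There are constants $K_1$ and $C$ such that, with probability tending to one, for all $\lambda\ge K_1L^2r$ and all global minimizers,*

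$$
d(\hat\Sigma-\varepsilon I-\Sigma_0)\le C(s\lambda^2+pLr^2).
$$

If $\varepsilon\ge n^{-a}$, one can take $\rho=\min(\varepsilon,e^{-1})$. If $\limsup p/n<1$, the smallest eigenvalue of $S$ is bounded away from zero with probability tending to one, so $\rho$ can be constant even for $\varepsilon=0$. This gives the following corollary.

**COROLLARY 1.** *Assume (A)–(C). Suppose that $\limsup p/n<1$, or that $\varepsilon\in(0,1]$ is fixed. For $\lambda=Kr$ with a sufficiently large constant $K$,*
$$
d(\hat\Sigma-\varepsilon I-\Sigma_0)=O_P\{(p+s)\log n/n\}.
$$

If the bound tends to zero, it is also a bound in squared Frobenius norm. Otherwise the truncation allows a few large eigenvalues, which can be removed afterwards. Indeed, write $d=d(\hat\Sigma-\varepsilon I-\Sigma_0)$, and cap the eigenvalues of $\hat\Sigma-\varepsilon I$ at a constant $\tau\ge\tau_2+1$. By Weyl's inequality, this changes at most $d$ eigenvalues. The new error has operator norm at most $\tau$ and, by Lemma 1(a), loss at most $2d$. Its squared Frobenius norm is therefore at most $2\tau^2d$.

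## 3. Collapse of global minimizers

In this section and the next, $\varepsilon>0$ and $L=\log(1/\varepsilon)$. Let $\mathcal Z=\{(i,j):\sigma^0_{ij}=0\}$. Write $N(\Sigma)$ for the number of $(i,j)\in\mathcal Z$ with $\sigma_{ij}\ne0$.

### 3.1. Necessity of the critical order

**THEOREM 2 (Collapse).** *Assume (A), (B) and (D). There are positive constants $K_0,\varepsilon_0,\zeta,c$ with the following property. If $n^{-a}\le\varepsilon\le\varepsilon_0$, then, with probability tending to one, for all $0\le\lambda\le K_0L^2r$ and all global minimizers:*

(i) *at least $\zeta p$ eigenvalues of $\hat\Sigma$ are at most $\varepsilon^\zeta$;*

(ii) *both $d(\hat\Sigma-\Sigma_0)$ and $d(\hat\Sigma-\varepsilon I-\Sigma_0)$ are at least $cp$;*

(iii) *$N(\hat\Sigma)\ge cpn/\log n-s$.*

The conditions on $\lambda$ in Theorems 1 and 2 match up to a constant factor. Collapse occurs at every $\Sigma_0$ satisfying (A) and (D). When $s=o(pn/\log n)$, sparsistency fails as well, with an average of at least a constant times $n/\log n$ false entries per row.

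We do not determine the best constants $K_0$ and $K_1$. The construction does give an explicit sufficient condition for failure of sparsistency.

**PROPOSITION 1.** *Let $\Sigma_0=I$, $n^{1+\gamma}\le p\le n^a$, $P_\lambda(t)=\lambda t$ and $\lambda=\mu\{2\log(p/n)/n\}^{1/2}$. Suppose that $\mu>0$ and $\varepsilon$ are fixed and $\log(1+1/\varepsilon)>2\sqrt\mu$. Then, with probability tending to one, no global minimizer is diagonal.*

For example, with $\mu=2$, a ridge of $0.06$ is already too small.

### 3.2. Properties under the customary tuning

The next result places no lower bound on the positive ridge.

**THEOREM 3 (Inconsistency).** *Assume (A) and (B), and let $\lambda=O(r)$.*

(i) *If (D) holds and $\varepsilon\to0$, then all but $o_P(p)$ eigenvalues of $\hat\Sigma$ are at most $\varepsilon^{1/2}$.*

(ii) *If $p\ge n$ and $L/(\log n)^{1/4}\to\infty$, then at least $p-n-o_P(p)$ eigenvalues of $\hat\Sigma$ are at most $\exp(-\sqrt L)$.*

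Take, for instance, $\varepsilon=1/n$ and $\lambda=Kr$, and assume (A)–(C). Corollary 1 gives the rate $(p+s)\log n/n$ when $\limsup p/n<1$ and $K$ is large. Theorem 3(ii) gives loss of order $p$ when $\liminf p/n>1$, whatever the constant $K$. For this tuning, the rate of Lam and Fan extends to global minimizers up to the boundary $p/n=1$ and no further.

These statements concern global minimizers. At $\Sigma_0=I$ with $K$ large, the diagonal part of $S_\varepsilon$ remains a local minimizer with probability tending to one, because the off-diagonal derivatives of $\ell$ there are uniformly $O_P(r)$. Under Theorem 3(i), an algorithm that stops at this point is consistent, while one that finds the global minimum is not.

## 4. The exact rate with a small ridge

A ridge $\varepsilon\le n^{-1/2}$ is no larger in order than the sampling error of a variance. It nevertheless changes the attainable rate. Let $\mathcal C$ be the class of covariance matrices with eigenvalues in $[1/2,2]$, absolute row sums at most $2$, and $s\le p$.

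**THEOREM 4 (Best rate over all tuning parameters).** *Let $P_\lambda(t)=\lambda t$, $n^{1+\gamma}\le p\le n^a$ and $n^{-a}\le\varepsilon\le n^{-1/2}$.*

(i) *For $\lambda=K_1L^2r$ and every sequence $\Sigma_0\in\mathcal C$, with probability tending to one, all global minimizers satisfy*
$$d(\hat\Sigma-\Sigma_0)\le Cp(\log p)^5/n.$$

(ii) *There is a sequence $\Sigma_0\in\mathcal C$ such that, with probability tending to one, for all $\lambda\ge0$ and all global minimizers,*
$$d(\hat\Sigma-\Sigma_0)\ge cp(\log p)^5/n.$$

Part (ii) holds simultaneously in $\lambda$, so it covers cross-validation and oracle tuning. By Corollary 1, a fixed ridge that is subtracted afterwards achieves $p\log p/n$ on the same class.

## 5. Proofs

We begin with six lemmas. The first concerns the loss, the next three control the criterion and its minimizers, and the last two construct matrices at which the criterion is small.

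Lemma 2 uses unbiased random rounding to turn a penalty into a description length. This idea goes back to Maurey and was developed for penalized likelihood by Barron et al. (2008) and Chatterjee and Barron (2014). Here it must be applied near singular matrices without losing the order (1.2). Lemma 5 splits a kernel matrix into a linear part and a remainder, as in Cheng and Singer (2013) and Fan and Montanari (2019). Its logarithmic saving is analogous to the $\ell_1$-quotient property of Gaussian matrices [Wojtaszczyk (2010)].

We use three published results.

(F1) *Sign patterns* [Warren (1968), Pollack and Roy (1993)]. A family of $J\ge k$ real polynomials of degree at most $p$ in $k$ variables realizes at most $(CpJ/k)^k$ sign vectors in $\{-1,0,1\}^J$.

(F2) *Independent entries* [Bandeira and van Handel (2016), Corollary 3.12 and Remark 3.13]. Let $\Xi$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, centered and bounded by $w$. Put $\sigma^2=\max_i\sum_j\mathbb E\Xi_{ij}^2$. Then, for $x\ge0$,
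$$\Pr(\|\Xi\|>C\sigma+x)\le p\exp\{-x^2/(Cw^2)\}.$$

(F3) *Rank-one sums* [Rudelson (1999)]. For at most $m$ independent bounded random vectors in a Hilbert space, where $m\ge2$,
$$
\mathbb E\Big\|\sum z_j\otimes z_j\Big\|\le2\Big\|\sum\mathbb E z_j\otimes z_j\Big\|+C\log m\;\mathbb E\max_j\|z_j\|^2.
$$
This form follows by symmetrization and the Cauchy–Schwarz inequality from Rudelson's bound $\mathbb E\|\sum\pm z_j\otimes z_j\|\le C(\log m)^{1/2}\max\|z_j\|\,\|\sum z_j\otimes z_j\|^{1/2}$ for independent signs, applied in the span of the vectors.

By standard Gaussian bounds, with probability tending to one,

$$
\max_{i,j}|S_{ij}-\sigma^0_{ij}|\le Cr,\qquad \max_iS_{ii}\le2\tau_2,\qquad \|S\|\le C(1+p/n). \tag{5.1}
$$

We include (5.1) in every high-probability event below and take $n$ sufficiently large.

**LEMMA 1.** *Let $\Delta$ and $\Delta'$ be symmetric.*

(a) *We have $d(\Delta)=\min_B\{\|\Delta-B\|_F^2+\operatorname{rank}B\}$. Moreover,*
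$$d(\Delta+\Delta')\le2d(\Delta)+2d(\Delta'),\qquad d(Q\Delta Q^T)\le\max(1,\|Q\|^4)\,d(\Delta).$$

(b) *Suppose the off-diagonal part $O$ of $\Delta$ has $\|O\|\le b$, where $b>0$. Then $\#\{i:|\Delta_{ii}|>2b\}$ and $\|O\|_F^2$ are both at most $C_b\,d(\Delta)$, where $C_b$ depends only on $b$.*

**PROOF.** The formula in (a) follows from the Eckart–Young theorem and implies the first inequality. The second follows by comparing singular values.

For (b), suppose that $k$ diagonal entries exceed $2b$ in absolute value. By Weyl's inequality, $k$ singular values of $\Delta$ exceed $b$, so $k\min(b^2,1)\le d(\Delta)$. The corresponding rows and columns contribute at most $2kb^2$ to $\|O\|_F^2$. The remaining principal submatrix of $\Delta$ has operator norm at most $3b$. By (a), its squared Frobenius norm is at most $\max(9b^2,1)d(\Delta)$. □

For the next two lemmas, fix a nonrandom $\delta\in[n^{-1/2},1/400]$. Put $\Sigma_*=\Sigma_0+\varepsilon I$ and $\bar S=\Sigma_*^{-1/2}S_\varepsilon\Sigma_*^{-1/2}$. For $A\succ0$, define

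$$
H=\Sigma_*^{1/2}A^{-1}\Sigma_*^{1/2}-I,\qquad 
\phi(A)=\operatorname{tr}(\bar SH),\qquad 
\Psi(A)=\operatorname{tr}H-\frac\delta2\|H\|_F^2 .
$$

Thus $\phi(A)=\operatorname{tr}\{S_\varepsilon(A^{-1}-\Sigma_*^{-1})\}$. Also let

$$
M_i(A)=\sum_{j:(i,j)\in\mathcal Z}\min(|a_{ij}|,r),\qquad M(A)=\sum_iM_i(A).
$$

**LEMMA 2.** *Under (A), there are constants $c_0,C$ such that the following hold with probability tending to one.*

(a) *For all $A\succeq(\delta\tau_1/2)I$,*
$$\Psi(A)-\phi(A)\le C\delta^{-1}r^2\{p+s+N(A)\}.$$

(b) *For all $A\succeq\delta\tau_1I$ with $\max_iM_i(A)\le c_0\delta/r$,*
$$\Psi(A)-\phi(A)\le C\delta^{-1}r^2(p+s)+C\delta^{-2}rM(A).$$

**PROOF.** (a) First fix $A$. The matrix $Q=\Sigma_*^{-1/2}\Sigma_0^{1/2}$ has norm at most one. Hence the eigenvalues $h_k$ of $Q^THQ$ satisfy $h_k\ge-1$ and $\sum h_k^2\le\|H\|_F^2$.

The variable $\operatorname{tr}\{(\bar S-I)H\}$ is distributed as $n^{-1}\sum_{l,k}h_k(g_{lk}^2-1)$, with independent standard normal $g_{lk}$. For $u\ge-1/4$,
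$$\log\mathbb Ee^{-u(g_{11}^2-1)}=u-\tfrac12\log(1+2u)\le2u^2.$$
Taking $u=\delta h_k/4$ gives

$$
\mathbb E\exp\big[(n\delta/4)\{\Psi(A)-\phi(A)\}\big]\le1. \tag{5.2}
$$

Let $\mathcal A=\{A:A\succeq(\delta\tau_1/2)I\}$. Fix a symmetric set of $N$ positions in $\mathcal Z$, and consider the members of $\mathcal A$ that vanish on the rest of $\mathcal Z$. They have at most $p+s+N$ free entries. Classify them by the signs of the polynomials
$$
\operatorname{adj}(A)_{ij}-z\det A,\qquad 1\le i,j\le p,\quad z\in n^{-a'}\mathbb Z\cap[-n,n],
$$
where $a'$ is a large fixed integer. By (F1), there are at most $n^{C(p+s+N)}$ classes.

On $\mathcal A$ we have $\det A>0$ and $\|A^{-1}\|\le n$. Within a class, the inverses therefore differ entrywise by at most $n^{-a'}$. On (5.1), $\Psi-\phi$ then varies by at most $1/n$ within a class.

Choose a nonrandom representative of each class. Apply Markov's inequality to (5.2) at level $n^{C'(p+s+N)}$, and sum over the classes, the at most $p^{2N}$ sets of positions, and $N\ge0$. For $C'$ large the sum tends to zero, which proves (a).

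(b) Fix data for which (a) holds. The first two derivatives of $H$ in a symmetric direction $\Xi$ are
$$
H'=-\Sigma_*^{1/2}A^{-1}\Xi A^{-1}\Sigma_*^{1/2},\qquad 
H''=2\Sigma_*^{1/2}A^{-1}\Xi A^{-1}\Xi A^{-1}\Sigma_*^{1/2}.
$$
Those of $\Psi$ are $\operatorname{tr}\{(I-\delta H)H'\}$ and $\operatorname{tr}\{(I-\delta H)H''\}-\delta\|H'\|_F^2$. On the convex set $\mathcal A$ we have $\|I-\delta H\|\le C$, and hence

$$
\|\nabla\Psi\|\le\kappa:=C\delta^{-2},\qquad |\nabla^2\Psi[\Xi,\Xi]|\le C\delta^{-3}\|\Xi\|_F^2. \tag{5.3}
$$

We first adjust the diagonal of $A$. Let $z\in[0,\infty)^p$ minimize $\phi(A+\operatorname{diag}z)+\kappa\sum z_i$. A minimizer exists because $\phi$ is continuous and bounded below. Put $A'=A+\operatorname{diag}z$. Then
$$\phi(A)\ge\phi(A')+\kappa\sum z_i,\qquad \Psi(A)\le\Psi(A')+\kappa\sum z_i.$$
It therefore suffices to prove (b) for $A'$, which has the same off-diagonal entries as $A$. Rename it $A$. Optimality of $z$ gives

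$$
U_{ii}\le\kappa\quad\text{for all }i,\qquad\text{where } U=A^{-1}S_\varepsilon A^{-1}\succeq0. \tag{5.4}
$$

Next let $w=\delta r$. Independently for $i<j$ with $(i,j)\in\mathcal Z$, round $a_{ij}$ to an adjacent integer multiple of $w$, without bias. Let $\Xi$ be the symmetric matrix of rounding errors, with zeros outside $\mathcal Z$. Expectations in the rest of this proof refer only to the rounding. We have

$$
|\Xi_{ij}|\le w,\qquad \sum_j\mathbb E\Xi_{ij}^2\le wM_i(A)\le c_0\delta^2,\qquad \mathbb EN(A+\Xi)\le M(A)/w.
$$

If $c_0$ is small, (F2) shows that $\|\Xi\|>\delta\tau_1/2$ has probability at most $pe^{-c/r^2}$. This is smaller than every negative power of $n$. Set $\tilde\Xi=0$ on that event and $\tilde\Xi=\Xi$ otherwise. Then $A+\tilde\Xi\in\mathcal A$ and $\mathbb EN(A+\tilde\Xi)\le M(A)/w+1$. The expectations of $\operatorname{tr}(U\tilde\Xi)$ and $\operatorname{tr}\{\nabla\Psi(A)\tilde\Xi\}$ are at most $1/n$ in absolute value.

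The resolvent identity gives
$$
\phi(A+\tilde\Xi)=\phi(A)-\operatorname{tr}(U\tilde\Xi)+\operatorname{tr}\{U\tilde\Xi(A+\tilde\Xi)^{-1}\tilde\Xi\}.
$$
The last term is at most $C\delta^{-1}\operatorname{tr}(U\Xi^2)$. The matrix $\mathbb E\Xi^2$ is diagonal, with trace at most $wM(A)$. By (5.4), and by Taylor's theorem with (5.3),

$$
\begin{aligned}
\mathbb E\phi(A+\tilde\Xi)&\le\phi(A)+C\delta^{-3}wM(A)+1/n,\\
\mathbb E\Psi(A+\tilde\Xi)&\ge\Psi(A)-C\delta^{-3}wM(A)-1/n.
\end{aligned}
$$

Apply (a) to $A+\tilde\Xi$ and take expectations. Since $\delta^{-3}w=\delta^{-1}r^2/w=\delta^{-2}r$, part (b) follows. □

**LEMMA 3.** *Suppose the conclusions of Lemma 2 hold and $S_\varepsilon\succeq\rho I$ with $\rho>0$. Put $L'=\log\{4(\tau_2+1)/\rho\}$. For every $\Sigma\succ0$,*

$$
\ell(\Sigma)-\ell(\Sigma_*)\ge\Big\{c-C\Big(L'-\frac1{4\delta}\Big)_+\Big\}d(\Sigma-\Sigma_*)-C\delta^{-1}r^2(p+s)-\mathcal R, \tag{5.5}
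$$

*with $\mathcal R=C\delta^{-1}r^2N(\Sigma)$. If $\max_iM_i(\Sigma)\le c_0\delta/r$, one may instead take $\mathcal R=C\delta^{-2}rM(\Sigma)$.*

**PROOF.** Let $A=(1-\delta)\Sigma+\delta\Sigma_*$. Then $A\succeq\delta\tau_1I$, $N(A)=N(\Sigma)$ and $M_i(A)\le M_i(\Sigma)$.

Let $X=\Sigma_*^{-1/2}\Sigma\Sigma_*^{-1/2}$ have eigenvalues $x_k$, and put $v_k=1/x_k-1$ and $g(v)=v/(1+\delta v)$. The matrix $H$ associated with $A$ is $(1-\delta)g(X^{-1}-I)$. Also,
$$\ell(\Sigma)-\ell(\Sigma_*)=\operatorname{tr}\{\bar S(X^{-1}-I)\}+\log|X|.$$
We have $v\ge g(v)$ for $v>-1$, and $\bar S\succeq\rho'I$ with $\rho'=\rho/(\tau_2+1)$. Consequently,

$$
\ell(\Sigma)-\ell(\Sigma_*)\ge\frac{\phi(A)-\Psi(A)}{1-\delta}+\sum_k\psi(v_k), \tag{5.6}
$$

where
$$\psi(v)=g(v)-\frac\delta2g(v)^2-\log(1+v)+\rho'\{v-g(v)\}.$$
We bound $\psi$ in three ranges, noting that $g-\delta g^2/2\ge g/2$ for $v\ge0$.

1. If $-1<v\le20$, then $g-\delta g^2/2\ge v-4\delta v^2$ and $v-\log(1+v)\ge v^2/42$. Hence $\psi(v)\ge v^2/100$.

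2. If $20<v\le1/\delta$, then $g\ge v/2$. Hence $\psi(v)\ge v/4-\log(1+v)\ge1$.

3. If $v>1/\delta$, then $g\ge1/(2\delta)$ and $v-g\ge(1+v)/4$. Hence
$$\psi(v)\ge\frac1{4\delta}+\frac{\rho'}4(1+v)-\log(1+v)\ge1+\frac1{4\delta}-L'.$$

Now $v_k^2\ge\min\{(x_k-1)^2,1\}/4$, and at most $2d(X-I)$ indices fall in the third range. By Lemma 1(a), $d(X-I)$ and $d(\Sigma-\Sigma_*)$ agree up to constant factors. Substituting these bounds and Lemma 2 into (5.6) proves the result. □

**LEMMA 4.** *If (5.1) holds and $S_\varepsilon\succeq\rho I$ with $\rho>0$, every global minimizer satisfies*
$$2\max_i\sum_{j\ne i}P_\lambda(|\hat\sigma_{ij}|)\le2\tau_2+\log(1/\rho).$$

**PROOF.** Let $\omega$ be the $i$th column of $\hat\Sigma^{-1}$. Let $q_{-i}$ be the value of the criterion after deleting row and column $i$ from both $\hat\Sigma$ and $S_\varepsilon$. Block inversion gives
$$
q(\hat\Sigma)=q_{-i}+\frac{\omega^TS_\varepsilon\omega}{\omega_i}-\log\omega_i+2\sum_{j\ne i}P_\lambda(|\hat\sigma_{ij}|).
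$$
The two middle terms sum to at least $\rho\omega_i-\log\omega_i\ge1+\log\rho$. Replacing row and column $i$ of $\hat\Sigma$ by those of $I$ gives the value $q_{-i}+S_{ii}+\varepsilon\le q_{-i}+2\tau_2+1$. This is at least $q(\hat\Sigma)$, and the claim follows. □

**LEMMA 5.** *Fix $\gamma'>0$ and $\alpha\in(0,1)$, and let $n^{1+\gamma'}\le m\le n^a$. Let $R$ be the Gram matrix of independent uniform unit vectors $x_1,\dots,x_m\in\mathbb R^n$, and put*
$$t=\{2(1-\alpha)\log(m/n)/n\}^{1/2}.$$
*There is a symmetric matrix $T=T(R)$ with zero diagonal such that*
$$
\mathbb E\|T-(n/m)R\|\le n^{-c},\qquad 
\Pr\{|T|_1>(1+n^{-1/4})m/t\}\le me^{-\sqrt n/3}.
$$

**PROOF.** Let $u=x_1^Tx_2$, and define
$$f(u)=\operatorname{sgn}(u)\mathbf 1\{t<|u|\le2t\},\qquad \pi=\mathbb Ef(u)^2.$$
The density of $u$ is proportional to $(1-u^2)^{(n-3)/2}$, and $t\asymp r$. Therefore $\pi\asymp(n/m)^{1-\alpha}(\log n)^{-1/2}$. In particular, $m\pi\ge n$.

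By the Funk–Hecke formula [Müller (1966)], the integral operator with kernel $f(x^Tx')$ has eigenvalue $\mu_k=\mathbb Ef(u)Q_k(u)$ on spherical harmonics of degree $k$. Here
$$Q_k(u)=\mathbb E_\xi\{u+\mathrm i(1-u^2)^{1/2}\xi\}^k,$$
where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The expression in braces has modulus at most one. Thus $|Q_k(u)|\le u^2+1/(n-1)$ for $k\ge2$, and
$$
\mu_0=0,\qquad t\pi\le\mu_1\le2t\pi,\qquad |\mu_k|\le5t^2\pi\quad(k\ge2).
$$
The kernel $nx^Tx'$ projects onto the harmonics of degree one. Hence $g(u)=f(u)-n\mu_1u$ defines an operator of norm at most $5t^2\pi$, and $\mathbb Eg(u)^2\le\pi$.

For $i\ne j$, set $T_{ij}=f(R_{ij})/(m\mu_1)$ and $G_{ij}=g(R_{ij})$, and give both matrices zero diagonal. The number of nonzero entries in a row of $T$ is binomial with parameters $m-1$ and $\pi$. Chernoff's inequality gives the assertion on $|T|_1$. Moreover,

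$$
T-\frac nmR=\frac G{m\mu_1}-\frac nmI. \tag{5.7}
$$

Averaging over uniformly random subsets $J\subseteq\{1,\dots,m\}$ gives $\mathbb E\|G\|\le2\max_J\mathbb E\|G_{J,J^c}\|$. Fix $J$ and condition on $(x_i)_{i\in J}$. The columns $z_j$ of $G_{J,J^c}$ are then independent. Their common second moment matrix $\Gamma$ is the Gram matrix of the functions $g_i(x)=g(x_i^Tx)$, $i\in J$, in $L^2$ of the sphere.

We have $\|\Gamma\|=\|\sum_{i\in J} g_i\otimes g_i\|$ and $\|g_i\|^2\le\pi$. Also, $\mathbb Eg_i\otimes g_i$ is the square of the operator with kernel $g$. By (F3),
$$\mathbb E\|\Gamma\|\le C(mt^4\pi^2+\pi\log m).$$
The binomial tail bound and $\mathbb E\max_{i\ne j}R_{ij}^2\le Cr^2$ give
$$\mathbb E\max_j\|z_j\|^2\le Cm\pi+Cn^2\mu_1^2mr^2\le Cm\pi.$$
A second, conditional, application of (F3) now yields
$$\mathbb E\|G_{J,J^c}\|^2\le C(m^2t^4\pi^2+m\pi\log m).$$
The expected norm of (5.7) is thus at most $Ct+C\{n/(m\pi)\}^{1/2}+n/m\le n^{-c}$. □

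**LEMMA 6.** *Assume (A) and (B). With probability tending to one, the following hold for all $\lambda\ge0$ and $\varepsilon\in(0,1]$, where $L=\log(1/\varepsilon)$. Under (D), for a constant $c_1>0$,*

$$
\min q\le Cp(1+\lambda/r)^{1/2}-p\min(L,c_1\log n). \tag{5.8}
$$

*If $p\ge n$, with or without (D),*

$$
\min q\le Cp(1+\lambda\sqrt n)^{1/2}-(p-n)L. \tag{5.9}
$$

**PROOF.** Both alternatives in (B) give $P_\lambda(t)\le C\lambda t$.

For (5.8), consider the graph of nonzero off-diagonal entries of $\Sigma_0$. By Turán's theorem, any $v$ vertices contain an independent set of size at least $v^2/(v+s)$. Let $m=\lceil n^{1+\gamma/2}\rceil$. Under (D), we can remove independent sets of size $m$ until fewer than $pn^{-\gamma/5}$ vertices remain. Call the removed sets blocks.

Within a block $B$, the variables are independent. Thus $S_{BB}=WRW$, where $W=\operatorname{diag}(S_{ii}^{1/2})$ and $R$ is as in Lemma 5. Take $T$ from that lemma with $\alpha=1/2$, and put $\eta_B=\|T-(n/m)R\|$. For $b>0$, define
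$$
\Sigma_B=\varepsilon I+bW(T+\eta_BI)W\succeq\varepsilon I+b(n/m)S_{BB}.
$$
Since $S_{BB}$ has rank at most $n$, we have $\operatorname{tr}\{(S_{BB}+\varepsilon I)\Sigma_B^{-1}\}\le m/b+m$. By Hadamard's inequality, the block contributes at most

$$
m/b+m+m\log(\varepsilon+b\|W\|^2\eta_B)+\sum_{i\ne j}P_\lambda(bW_{ii}W_{jj}|T_{ij}|) \tag{5.10}
$$

to the criterion. Use the block diagonal matrix formed by the $\Sigma_B$, with the identity on the remaining coordinates. Each remaining coordinate contributes at most $C$.

With probability tending to one, $|T|_1\le Cm/r$ in every block. By Markov's inequality, with probability tending to one the average of the $\eta_B$ is at most $n^{-c_1}$, for a suitable $c_1>0$. Sum (5.10) with $b=(1+\lambda/r)^{-1/2}$, and use concavity of the logarithm. Since $n^{-\gamma/5}\log n\to0$, this proves (5.8).

For (5.9), take $\Sigma=\varepsilon I+b(n/p)S$ with $b\le1$. Its trace term is at most $p/b+p$. By (5.1), its log determinant is at most $-(p-n)L+Cn$. Furthermore,
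$$|S|_1\le p\|S\|_F\le p\sqrt n\|S\|\le Cp^2/\sqrt n,$$
so its penalty is at most $Cbp\lambda\sqrt n$. Choose $b=(1+\lambda\sqrt n)^{-1/2}$. □

**PROOF OF THEOREM 1.** Take $\delta=\min\{1/400,1/(4L')\}$, so that $\delta\asymp1/L$. Write $\Delta=\hat\Sigma-\Sigma_*$, and let $\mathcal S$ be the off-diagonal support of $\Sigma_0$.

For $\lambda\ge r$, condition (B) gives $\min(t,r)\le CP_\lambda(t)/\lambda$. If $K_1$ is large, Lemma 4 implies
$$\max_iM_i(\hat\Sigma)\le CL/\lambda\le c_0\delta/r,$$
and we also have
$$C\delta^{-2}rM(\hat\Sigma)\le\tfrac12\sum_{\mathcal Z}P_\lambda(|\hat\sigma_{ij}|).$$
Combining Lemma 3 with $q(\hat\Sigma)\le q(\Sigma_*)$ gives

$$
c\,d(\Delta)+\frac12\sum_{\mathcal Z}P_\lambda(|\hat\sigma_{ij}|)+\sum_{\mathcal S}\{P_\lambda(|\hat\sigma_{ij}|)-P_\lambda(|\sigma^0_{ij}|)\}\le CLr^2(p+s). \tag{5.11}
$$

Under the second alternative in (B), the last sum is at least $-k_2s\lambda^2$. The theorem follows in that case, since $Lr^2\le\lambda^2$.

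For the $L_1$-penalty, let $\lambda F_i$ be the contribution of row $i$ to the penalty terms in (5.11). By (C),
$$F_i\ge\tfrac12\sum_{j\ne i}|\Delta_{ij}|-2\tau_3.$$
Let $V=\{i:\sum_{j\ne i}|\Delta_{ij}|\le6\tau_3\}$. For $i\notin V$ we have $F_i\ge\tau_3$. For $i\in V$,
$$
F_i\ge-\sum_{j\in V:(i,j)\in\mathcal S}|\Delta_{ij}|-\sum_{j\notin V}|\sigma^0_{ij}|.
$$
The last sums total at most $\tau_3|V^c|$. Hence $\sum_iF_i\ge-\sqrt s\|O\|_F$, where $O$ is the off-diagonal part of $\Delta_{VV}$. Since $\|O\|\le6\tau_3$, Lemma 1 gives $\|O\|_F^2\le Cd(\Delta)$. Thus
$$c\,d(\Delta)\le C\lambda\{s\,d(\Delta)\}^{1/2}+CLr^2(p+s),$$
which yields the stated bound. None of the events used depends on $\lambda$. □

**PROOF OF THEOREM 2.** For $\zeta\in(0,1)$, let $k_\zeta$ be the number of eigenvalues of $\hat\Sigma$ that are at most $\varepsilon^\zeta$. The function $\varepsilon/x+\log x$ is at least $-L$ for all $x>0$, and at least $-\zeta L$ for $x>\varepsilon^\zeta$. Therefore

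$$
q(\hat\Sigma)\ge\varepsilon\operatorname{tr}\hat\Sigma^{-1}+\log|\hat\Sigma|\ge-L\{k_\zeta+\zeta(p-k_\zeta)\}. \tag{5.12}
$$

Set $\zeta=\min(1,c_1/a)/4$. Since $L\le a\log n$, we have $\min(L,c_1\log n)\ge4\zeta L$. For small $K_0$ and $\varepsilon_0$, (5.8) gives

$$
q(\hat\Sigma)\le-2\zeta pL. \tag{5.13}
$$

Together with (5.12), this proves (i).

Decrease $\varepsilon_0$ so that $\varepsilon_0^\zeta\le\tau_1/2$. By Weyl's inequality, each matrix in (ii) has at least $\zeta p$ eigenvalues that are at most $-\tau_1/2$. This proves (ii).

For (iii), apply the first form of Lemma 3 with $\rho=\varepsilon$ and $\delta$ as in the proof of Theorem 1. Since $\ell(\Sigma_*)\ge p\log\tau_1$,
$$q(\hat\Sigma)\ge p\log\tau_1-CLr^2\{p+s+N(\hat\Sigma)\}.$$
Decrease $\varepsilon_0$ again so that $|\log\tau_1|\le\zeta L$. Comparison with (5.13) gives $p+s+N(\hat\Sigma)\ge cp/r^2$. As $r\to0$, part (iii) follows. □

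**PROOF OF PROPOSITION 1.** Use (5.10) with a single block of size $p$, with $b=\mu^{-1/2}$, and with a small fixed $\alpha$ in Lemma 5. Here $\|W-I\|=o_P(1)$, so
$$
p^{-1}\min q\le\sqrt\mu\{1+(1-\alpha)^{-1/2}\}+1+\log\varepsilon+o_P(1).
$$
The minimum of $q/p$ over diagonal matrices is $1+\log(1+\varepsilon)+o_P(1)$. For small $\alpha$, this exceeds the preceding bound with probability tending to one. □

**PROOF OF THEOREM 3.** For (i), use (5.8) when $L\le c_1\log n$ and (5.9) otherwise. In the latter case, $(1+\lambda\sqrt n)^{1/2}=O\{(\log n)^{1/4}\}=o(L)$, and (D) gives $n=o(p)$. In both cases, $q(\hat\Sigma)\le-\{1-o(1)\}pL$ with probability tending to one. Apply (5.12) with $\zeta=1/2$.

For (ii), (5.9) gives $q(\hat\Sigma)\le-(p-n)L+o(pL)$ with probability tending to one. Apply (5.12) with $\zeta=L^{-1/2}$. □

**PROOF OF THEOREM 4.** Here $L\asymp\log n\asymp\log p$ and $d(\varepsilon I)\le p/n$. By Lemma 1(a), it suffices to prove both parts for $\Delta=\hat\Sigma-\Sigma_*$. Part (i) then follows from Theorem 1.

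For (ii), take $K_0$ from Theorem 2 with $\tau_1=1/2$, $\tau_2=2$ and $\gamma/2$ in place of $\gamma$. Put $\theta=K_0L^2r/2$, so that $\theta^2\asymp(\log p)^5/n$. Let $\Sigma_0$ have unit diagonal, entries $\theta$ on $\lfloor p/2\rfloor$ disjoint pairs of indices, and zeros elsewhere. Then $\Sigma_0\in\mathcal C$. For $\lambda\le2\theta$, Theorem 2 gives $d(\Delta)\ge cp$.

Now let $\lambda>2\theta$, and suppose that $d(\Delta)\le c_2p\theta^2$ for a small constant $c_2\le1$. We derive a contradiction on a high-probability event that does not depend on $\lambda$.

Taylor expansion in each $2\times2$ block, together with (5.1), gives
$$\ell\{(1+\varepsilon)I\}-\ell(\Sigma_*)\le Cp(r\theta+\theta^2)\le Cp\theta^2.$$
By Lemma 4, $\max_iM_i(\hat\Sigma)\le CL/\theta=o(1/r)$. The second form of Lemma 3 therefore applies with $\delta=1/400$ and $\rho=\varepsilon$. From $q(\hat\Sigma)\le q\{(1+\varepsilon)I\}$ we obtain
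$$
\lambda|\hat\Sigma|_1\le Cp\theta^2+CL\,d(\Delta)+Cpr^2+Cr|\hat\Sigma|_1.
$$
Since $r=o(\theta)$, it follows that $|\hat\Sigma|_1\le CLp\theta=o(p)$.

Thus $V=\{i:\sum_{j\ne i}|\hat\sigma_{ij}|\le1/100\}$ contains all but $o(p)$ indices. The off-diagonal part of $\Delta_{VV}$ has norm at most $1/50$. By Lemma 1, only $o(p)$ indices in $V$ have $|\Delta_{ii}|>1/25$, and at most $Cc_2p$ pairs in $V$ have $|\Delta_{ij}|>\theta/2$. If $c_2$ is small, there is therefore a pair with $\sigma^0_{ij}=\theta$ such that

$$
|\hat\sigma_{ij}-\theta|\le\theta/2,\qquad \|\hat\Sigma e_i-e_i\|_1\le0.1,\qquad \|\hat\Sigma e_j-e_j\|_1\le0.1, \tag{5.14}
$$

where $e_i$ is the $i$th coordinate vector and $\|\cdot\|_1$ is the vector $\ell_1$ norm.

The first-order condition for (1.1) is
$$S_\varepsilon-\hat\Sigma=\lambda\hat\Sigma Z\hat\Sigma,$$
where $Z$ is a subgradient of $|\cdot|_1$ at $\hat\Sigma$. All entries of $Z$ lie in $[-1,1]$, and $Z_{ij}=1$ because $\hat\sigma_{ij}>0$. By (5.14), the $(i,j)$ entry on the right is at least $0.79\lambda>\theta$. By (5.1) and (5.14), the same entry on the left is at most $\theta/2+Cr<\theta$. This contradiction shows that $d(\Delta)>c_2p\theta^2$. □

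## REFERENCES

BANDEIRA, A. S. and VAN HANDEL, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44** 2479–2506.

BARRON, A. R., HUANG, C., LI, J. Q. and LUO, X. (2008). MDL, penalized likelihood, and statistical risk. In *Proc. IEEE Information Theory Workshop*.

BICKEL, P. J. and LEVINA, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36** 2577–2604.

BIEN, J. and TIBSHIRANI, R. J. (2011). Sparse estimation of a covariance matrix. *Biometrika* **98** 807–820.

CHATTERJEE, S. and BARRON, A. (2014). Information theoretic validity of penalized likelihood. In *Proc. IEEE International Symposium on Information Theory*.

CHENG, X. and SINGER, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* **2** 1350010.

DRTON, M., FOX, C., KÄUFL, A. and POULIOT, G. (2019). The maximum likelihood threshold of a path diagram. *Ann. Statist.* **47** 1536–1553.

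FAN, J. and LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96** 1348–1360.

FAN, Z. and MONTANARI, A. (2019). The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* **173** 27–85.

LAM, C. and FAN, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. *Ann. Statist.* **37** 4254–4278.

MÜLLER, C. (1966). *Spherical Harmonics. Lecture Notes in Math.* **17**. Springer, Berlin.

POLLACK, R. and ROY, M.-F. (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris Sér. I Math.* **316** 573–577.

RUDELSON, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* **164** 60–72.

WANG, H. (2014). Coordinate descent algorithm for covariance graphical lasso. *Stat. Comput.* **24** 521–529.

WARREN, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.

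WOJTASZCZYK, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* **10** 1–13.

XUE, L., MA, S. and ZOU, H. (2012). Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *J. Amer. Statist. Assoc.* **107** 1480–1491.

ZWIERNIK, P., UHLER, C. and RICHARDS, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. Ser. B* **79** 1269–1292.
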